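# Sending Less Often Can Increase Delay: Tight Period Anomalies and the Cost of Choosing a Throughput in Age-of-Information Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Liu, Zeng and Chen, in which a batch of fixed size is routed over multiple paths once every $T$ slots, and the throughput is chosen to minimize peak or average Age-of-Information (AoI). A longer period lightens the load, yet we show that it can increase the *optimal* delay.

If the optimal delay at period $T$ is $M$, then at period $T+\Delta$ it is at most $M+K\Delta$, where $K=\min\{T/\Delta,M/T\}$. Whenever $K\ge27$, we construct an acyclic network with unit bandwidths in which it is at least $M+(1-3K^{-1/3})K\Delta$. Thus one more slot between batches can cost almost a whole period.

Next, over $m$ consecutive periods starting at $T\ge400m^4/\epsilon^3$, the optimal delay can follow any prescribed integer sequence in a band of width $(1-\epsilon)T$. This fails for width $T$.

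Finally, we give a class of instances in which the optimal delay of each period is computable in polynomial time, but choosing the best of $m$ periods is NP-hard. Under the Strong Exponential Time Hypothesis, the choice cannot be made in time $m^{1-\gamma}$ times a polynomial, for any $\gamma>0$. Both statements hold even with additive error $(1-\epsilon)T$, for any fixed $\epsilon>0$.

**Keywords:** Age-of-information, multi-path routing, flows over time, scheduling anomaly

## 1 Introduction

Age-of-Information (AoI) measures how old the newest update held by a receiver is [2]. Liu, Zeng and Chen [1] introduced a version in which an update is a batch of data that may be split over many paths. The designer picks a routing and a period $T$, and throughput requirements confine $T$ to an interval. The best peak AoI at period $T$ is $\mathcal M(T)+T-1$, where $\mathcal M(T)$ is the least time in which every batch can be delivered. In this paper we ask how $\mathcal M(T)$ depends on $T$, and how much work it takes to choose $T$.

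**Table 1. Our results and those of [1].**

| Question | Liu, Zeng and Chen [1] | This paper |
|---|---|---|
| Can a longer period increase the optimal delay? | Not addressed | Yes, with asymptotically tight bounds |
| Shape of the AoI curve | Not monotone, convex or concave | Arbitrary within a band, on short ranges of periods |
| Source of hardness | Routing at one fixed period | Choosing the period, even when each period is easy |
| Enumerating all periods | Sufficient | Essentially optimal on a class of instances, under SETH |

**Motivations.** The exact algorithm of [1] solves a routing problem for every allowed period. Its authors justify this by showing that the optimal AoI is not monotone, convex or concave in the throughput. In their examples, however, $\mathcal M(T)$ never increases with $T$. The irregularity there comes from adding a falling delay to a rising period.

It is natural to expect $\mathcal M$ to be non-increasing in every network. There is one sender and one receiver, data can be split and stored freely, and a longer period reduces the offered load. If the expectation were right, a sender could always slow down without missing a deadline, and a search could discard whole intervals of periods. We show that it is wrong, and we call an increase of $\mathcal M$ a *period anomaly*. Our **contributions** are as follows.

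▷ We bound the anomaly. Going from period $T$ to $T+\Delta$ adds at most $\min\{T,\Delta\mathcal M(T)/T\}$ to the optimal delay (Thm. 1).

▷ We show that this bound is tight up to a factor that tends to one as $T/\Delta$ and $\mathcal M(T)/T$ grow (Thm. 2). In particular, $\mathcal M(T+1)-\mathcal M(T)$ can be as large as $T-3T^{2/3}$.

▷ We realize any integer sequence in a band of width $(1-\epsilon)T$ as $\mathcal M(T),\dots,\mathcal M(T+m-1)$, provided that $T\ge400m^4/\epsilon^3$ (Thm. 3). Hence peak and average AoI can rank the throughputs in any order.

▷ We prove two lower bounds for choosing among $m$ periods. A deterministic search that sees only the optimal value of each period it tries needs $m-1$ trials (Cor. 1). An algorithm that sees the whole network cannot run in time $m^{1-\gamma}$ times a polynomial unless the Strong Exponential Time Hypothesis (SETH) fails (Thm. 4). Both bounds allow an additive error of almost $T$.

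## 2 Related Work

The closest work is [1], whose model we use unchanged. Its NP-hardness proof fixes the period to one slot, so it does not address the difficulty of choosing a period. In queueing models, AoI is also non-monotone in the update rate [3]. There the cause is congestion, which a lower rate relieves.

*Quickest flows and min-max-delay flows.* When batches never overlap, the routing problem is the quickest flow problem, which builds on Ford and Fulkerson [4]. When $T=1$, it is the min-max-delay flow problem [5]. In both problems the optimal delay is monotone in the demand, and the approximation framework of [1] uses this fact for $T=1$. One half of our Thm. 1 is the averaging argument of [1, Sec. 6], which also appears in Fleischer and Skutella [6].

*Scheduling anomalies.* Graham [7] showed that easing the input of a list scheduler can lengthen its schedule. Anomalies caused by longer periods are known in real-time scheduling [8], and Baruah and Burns [9] call their absence *sustainability*. In particular, periodic tasks with fixed offsets can interleave at one period and collide at another. We use this collision mechanism. Our difficulty is that the model of [1] has no separate tasks and no prescribed offsets. All data in a batch is interchangeable, so the network must force collisions on every routing. To our knowledge, no period anomaly was known in this model.

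*Hardness from congruences.* Encoding truth assignments by residues modulo primes is due to Stockmeyer and Meyer [10]. We use the standard refinement that packs several variables into each prime. SETH [11] states that for every $\gamma>0$ there is a $\rho$ such that $\rho$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$.

## 3 System Model

### 3.1 Preliminary

The network is a directed graph with a sender $s$ and a receiver $r$. A link $e$ has a bandwidth $b_e\ge0$ and an integer delay $d_e\ge1$. A batch of size $D$ appears at $s$ at every multiple of the integer period $T$, so the throughput is $D/T$.

A *timed path* is a simple $s$–$r$ path $e_1,\dots,e_\ell$ with integer entry times satisfying
$$u_1\ge0,\qquad u_{i+1}\ge u_i+d_{e_i}.$$
Times are measured from the generation of the batch. The timed path arrives at time $u_\ell+d_{e_\ell}$. Waiting at nodes is allowed.

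A *solution* assigns nonnegative amounts with sum $D$ to timed paths, and it is repeated for every batch. It is *feasible at period $T$* if, for every link $e$ and every residue $\theta\in\mathbb Z_T$, the amount entering $e$ at times congruent to $\theta$ is at most $b_e$. Its *maximum delay* is the latest arrival time of a positive amount.

**Table 2. Main notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal M(T)$ | Least maximum delay of a solution feasible at period $T$ |
| $\Lambda_p(T)$, $\Lambda_a(T)$ | Least peak AoI and least average AoI at period $T$ |
| $m$ | Number of allowed periods |
| $Z(k,\lambda,L)$ | The zigzag network of Sec. 5.1 |
| $\xi(T,w)$ | The share of a zigzag network, defined in Sec. 5.1 |

### 3.2 Problem Definition

The receiver's AoI drops when a whole batch has arrived. The following identities are all that we need about it.

**Lemma 1** ([1, Sec. 4]). *For every feasible period $T$,*
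$$\Lambda_p(T)=\mathcal M(T)+T-1,\qquad \Lambda_a(T)=\mathcal M(T)+(T-1)/2 .$$

Given throughput requirements $R_l\le R_u$, the *allowed periods* are the integers from $D/R_u$ to $D/R_l$. Problem MPA minimizes $\Lambda_p$ over these periods, and problem MAA minimizes $\Lambda_a$.

Routing different batches differently cannot reduce $\mathcal M(T)$. To see this, suppose that every batch is delivered within $M$ slots, and average the routings of $J$ consecutive batches. The average puts at most $(1+\lceil M/T\rceil/J)\,b_e$ on each link $e$ in each residue. There are finitely many timed paths arriving by time $M$, so these averages have a limit point as $J\to\infty$. It is a feasible solution.

## 4 Compare a Longer Period with a Shorter One

A solution feasible at period $T$ remains feasible at every multiple of $T$. At other periods it may fail. For example, data entering a link at times $0$ and $21$ uses different residues modulo $6$, but the same residue modulo $7$. We can repair such a solution in two ways: spread the batch evenly over a period, or insert idle slots.

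**Theorem 1.** *Let $M=\mathcal M(T)$ be finite and let $\Delta\ge1$ be an integer. Then*
$$\mathcal M(T+\Delta)\le M+\min\left\{T-1,\ \Delta\left\lfloor\frac{M-1}{T}\right\rfloor\right\}.$$
*Moreover, $\Lambda(T+\Delta)\le(1+\Delta/T)\,\Lambda(T)$ for both $\Lambda=\Lambda_p$ and $\Lambda=\Lambda_a$.*

*Proof.* See Appendix A.1. ∎

The theorem shows where large anomalies can occur. For one extra slot to cost nearly $T$ slots of delay, $M$ must be about $T^2$ or larger. The next section shows that this condition is also sufficient for such networks to exist.

## 5 Structure of the Delay Curve

### 5.1 Construct a Network that Forces Collisions

Let $k\ge2$, $\lambda\ge1$ and $L\ge(k-1)\lambda+5$ be integers, and put $h=L-(k-1)\lambda-4$. The *zigzag network* $Z(k,\lambda,L)$ has nodes $s,r,v,v'$ and $s_i,r_i$ for $0\le i<k$. It has the following $5k$ links, each of bandwidth one.

| Link | Name | Delay |
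|---|---|---|
| $(s,s_i)$ | entry $i$ | $h+i\lambda$ |
| $(s_i,v)$ and $(v',r_i)$ | connectors | $1$ |
| $(v,v')$ | central link | $1$ |
| $(r_i,r)$ | exit $i$ | $(k-1-i)\lambda+1$ |
| $(s_i,r_{i+1})$, for $i\le k-2$ | bypass $i$ | $1$ |

The network is acyclic. The path from entry $i$ through the central link to exit $j$ has delay $L+(i-j)\lambda$. For $j=i$ we call it *straight path $i$*. Each of the $k-1$ paths through a bypass has delay $L-\lambda-2$.

The bypass paths can carry $(k-1)T$ per batch. To carry $x$ more under a deadline close to $L$, a solution must send at least $x$ on *every* straight path. These paths reach the central link at times spaced $\lambda$ apart, so their conflicts depend on $\lambda \bmod T$.

To make this precise, write the deadline as $L+w-1$ and call $w$ the *window*. Define the arcs
$$A_i=\{(i\lambda+u)\bmod T:\ 0\le u<w\}\subseteq\mathbb Z_T,\qquad 0\le i<k .$$
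The *share* $\xi(T,w)$ is the largest $x$ for which there are functions $y_i:\mathbb Z_T\to\mathbb R_{\ge0}$, with $y_i$ supported on $A_i$, such that
$$\sum_\theta y_i(\theta)=x\ \text{ for all } i,\qquad \sum_i y_i(\theta)\le1\ \text{ for all }\theta. \tag{1}$$
It is non-decreasing in $w$, and it is zero for $w\le0$.

**Lemma 2.** *Suppose that $\lambda\ge2T$ and $w\le\lambda$. The largest batch that $Z(k,\lambda,L)$ can deliver at period $T$ within delay $L+w-1$ is at most $(k-1)T+\xi(T,w)$. Equality holds if $w\ge1$.*

*Proof.* See Appendix A.2. ∎

**Lemma 3.** *For $w\ge1$, the share has the following properties.*

1. *$\xi(T,w)\le|\bigcup_iA_i|/k\le T/k$. The first inequality is an equality if the arcs are all equal or pairwise disjoint.*
2. *Let $q$ divide $k$, and let $p$ be an integer coprime to $q$. Suppose that each $i\lambda$, for $0\le i<k$, is congruent modulo $T$ to a real number within distance $E$ of $ipT/q$. Then $\xi(T,w)=T/k$ for all $w\ge T/q+2E$.*
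3. *$\xi(T,w)$ can be computed in time polynomial in $k$ and the bit lengths of $T$, $\lambda$ and $w$.*

*Proof.* See Appendix A.3. ∎

### 5.2 The Upper Bound is Tight

We now choose $\lambda$ so that the arcs are disjoint at period $T$ and coincide at period $T+\Delta$.

**Lemma 4.** *Let $c\ge k\ge2$ be integers with $kc\Delta\le T$. Take $\lambda=c(T+\Delta)$ and $D=(k-1)T+c\Delta$. In $Z(k,\lambda,L)$,*
$$\mathcal M(T)=L+c\Delta-1,\qquad \mathcal M(T+\Delta)=\mathcal M(T)+(k-1)(c-k)\Delta .$$

*Proof.* See Appendix A.4. ∎

Optimizing $k$ and $c$ matches both terms of Thm. 1.

**Theorem 2.** *Let $T,\Delta,M$ be positive integers with $K=\min\{T/\Delta,M/T\}\ge27$. There are a batch size and an acyclic network with unit bandwidths and at most $5K^{1/3}$ links such that*
$$\mathcal M(T)=M,\qquad \mathcal M(T+\Delta)\ge M+\left(1-3K^{-1/3}\right)K\Delta .$$
*In every network with $\mathcal M(T)=M$, we have $\mathcal M(T+\Delta)\le M+K\Delta$.*

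*Proof.* See Appendix A.5. ∎

Taking $\Delta=1$ and $M=T^2$, with $T\ge27$, gives an increase of at least $T-3T^{2/3}$. No network allows more than $T-1$. When $M\le T^2/\Delta$, the theorem says that the worst relative increase is $(1-o(1))\Delta/T$ as $K\to\infty$.

### 5.3 The Delay Curve is Arbitrary within a Band

A *parallel composition* of zigzag networks identifies their senders and identifies their receivers. Every $s$–$r$ path stays in one component, so the largest deliverable batches of the components add up.

We tune each component to collide at selected periods and to work at full capacity at the others.

**Lemma 5.** *Let $2\le k\le N$, $0\le a,\delta<N$ and $T\ge4N$ be integers. Put*
$$\lambda=(T+a)\lceil T/k\rceil,\qquad T'=T+\delta .$$
*Then $\lambda\ge2T'$, and the following hold for $w\ge1$.*

1. *If $k$ divides $\delta-a$, then $\xi(T',w)\le(w+2N^2)/k$. If $\delta=a$ and $w\le T'$, then $\xi(T',w)=w/k$.*
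2. *Let $q=k/\gcd(k,\delta-a)$. If $w\ge T'/q+2N^2$, then $\xi(T',w)=T'/k$.*

*Proof.* See Appendix A.6. ∎

Using one component for each period gives exact control of the curve.

**Theorem 3.** *Let $0<\epsilon<1$, and let $m\ge2$ and $T\ge400m^4/\epsilon^3$ be integers. There is a batch size $D$ with the following property. For any integers $\mu_0,\dots,\mu_{m-1}\in[0,(1-\epsilon)T]$, some acyclic network with unit bandwidths, at most $40m^2/\epsilon$ links and delays $O(T^2)$ satisfies*
$$\mathcal M(T+j)=2T^2+\mu_j\qquad\text{for all }0\le j<m .$$

*Proof.* See Appendix A.7. ∎

By Thm. 1, the band cannot be widened to $[0,T]$, and the base value $2T^2$ cannot be replaced by $o(T^2)$.

For a permutation $\pi$ of $\{0,\dots,m-1\}$, take $\epsilon=1/2$ and $\mu_j=m\pi(j)$. By Lem. 1, both peak and average AoI then rank the $m$ periods in the order $\pi$. Thus any ranking of the throughputs can occur.

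## 6 Lower Bounds for Choosing the Throughput

In this section the allowed periods are $T,\dots,T+m-1$. We first consider searches that use a fixed-period solver, such as that of [1], as a black box.

**Corollary 1.** *Let $\epsilon,m,T,D$ be as in Thm. 3. Consider a deterministic algorithm that learns about the network only by querying $\mathcal M$ at allowed periods. Suppose that it always returns a period whose peak AoI is within $(1-2\epsilon)T$ of the optimum. Then it makes at least $m-1$ queries on some network. The same holds for average AoI.*

*Proof.* See Appendix A.8. ∎

An algorithm that inspects the network might hope to do better. To separate the cost of choosing a period from the cost of routing, we use a class in which each fixed period is easy. Call an instance *regular* if its network is a parallel composition of networks $Z(k_g,\lambda_g,L)$ with a common $L$, every $\lambda_g$ is at least $2(T+m-1)$, and
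$$(T+m-1)\sum_g(k_g-1)<D\le T\sum_g\left(k_g-1+\frac1{k_g}\right). \tag{2}$$
Let $|I|$ denote the length of an instance, with numbers written in binary.

**Theorem 4.** *Fix $0<\epsilon<1$. The following hold on regular instances, for both MPA and MAA.*

1. *The optimal delay of any given allowed period can be computed in time $|I|^{O(1)}$. Hence enumeration finds an optimal period in time $m\,|I|^{O(1)}$.*
2. *It is NP-hard to find an allowed period whose AoI is within $(1-\epsilon)T$ of the optimum.*
3. *Under SETH, there is no $\gamma>0$ for which such a period can be found in time $m^{1-\gamma}|I|^{O(1)}$.*

*Proof.* See Appendix A.9. ∎

The error in these lower bounds cannot be increased much. By Thm. 1 and Lem. 1, in every network the longest allowed period has AoI within $T+2m$ of the optimum. So for $m=o(T)$, an error slightly above $T$ requires no search, while an error slightly below $T$ can require essentially full enumeration.

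The lower bounds concern exact and additive guarantees. For a relative error $\gamma\in(0,1]$, the last statement of Thm. 1 shows that a geometric grid of $O(1+\gamma^{-1}\log(R_u/R_l))$ periods suffices.

## 7 Numerical Examples

Table 3 lists three instances of Lem. 4, each with $L=(k-1)\lambda+5$. The values are exact. The first network has only eight nodes, and in the second the optimal delay grows by about 5%.

**Table 3. Period anomalies in zigzag networks.**

| $k$ | $c$ | $D$ | Period | Optimal delay | Increase | Bound of Thm. 1 |
|---|---|---|---|---|---|---|
| 2 | 3 | 9 | 6 → 7 | 28 → 29 | 1 | 4 |
| 2 | 4 | 1200 | 800 → 900 | 4004 → 4204 | 200 | 500 |
| 10 | 100 | 9100 | 1000 → 1001 | 901004 → 901814 | 810 | 901 |

When the deadline is fixed, a single extra slot can cost a constant fraction of the batch. Let $T\ge4$ be even, and take $k=2$, $\lambda=T(T+1)/2$ and $w=T/2$. The two arcs are disjoint modulo $T$ and equal modulo $T+1$. By Lems. 2 and 3, the largest deliverable batch falls from $3T/2$ at period $T$ to $5T/4+1$ at period $T+1$. The loss tends to one sixth.

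## 8 Conclusion

In periodic multi-path routing, lowering the throughput can increase the optimal delay. We determined the worst increase asymptotically, and showed that on short ranges of periods the delay curve is arbitrary within a band of width almost $T$. As a consequence, enumerating throughputs as in [1] is essentially optimal for black-box searches, and also for all algorithms on regular instances under SETH.

Our bounds do not match when $K=\min\{T/\Delta,M/T\}$ is bounded. The largest possible relative increase in delay, and the largest possible loss in batch size under a fixed deadline, remain open.

## Appendix

### A.1 Proof of Thm. 1

Fix an optimal solution at period $T$, and put $T'=T+\Delta$.

**First**, let $x_P$ be the total amount that the solution sends on path $P$. Summing the bandwidth constraints over all residues gives $\sum_{P\ni e}x_P\le Tb_e$.

Send $x_P/T$ on $P$ at each of the times $0,\dots,T-1$, without waiting. These $T$ pieces enter any given link of $P$ in distinct residues modulo $T'$. Hence link $e$ receives at most $\sum_{P\ni e}x_P/T\le b_e$ in each residue. Every used path has delay at most $M$, so $\mathcal M(T')\le M+T-1$.

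**Second**, return to the original solution and replace every entry time $u$ by
$$\psi(u)=u+\Delta\lfloor u/T\rfloor .$$
For $u'\ge u$ we have $\psi(u')-\psi(u)\ge u'-u$, so timed paths remain valid. We also have $\psi(u)\bmod T'=u\bmod T$, so the new solution is feasible at period $T'$. The last entry time of each timed path was at most $M-1$. Its arrival is therefore postponed by at most $\Delta\lfloor(M-1)/T\rfloor$.

**Finally**, by Lem. 1 and the second bound, peak AoI increases by at most $(\Delta/T)(M-1+T)$. Average AoI increases by at most $(\Delta/T)(M-1+T/2)$. These are at most $(\Delta/T)\Lambda_p(T)$ and $(\Delta/T)\Lambda_a(T)$, respectively. ∎

### A.2 Proof of Lem. 2

**Upper bound.** A path from entry $i$ to an exit $j<i$ has delay at least $L+\lambda$ and misses the deadline. So every used path has an exit index at least as large as its entry index.

Let $x_i$ be the amount sent on straight path $i$, and choose $i^*$ to minimize $x_i$. Consider the $k-1$ links consisting of the entries below $i^*$ and the exits above $i^*$. A used path that avoids all of them has entry index at least $i^*$ and exit index at most $i^*$. It is therefore straight path $i^*$. Each of these links carries at most $T$ per batch, so the batch has size at most $(k-1)T+x_{i^*}$.

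Data on straight path $i$ meets the deadline only if it enters the central link at a time $h+1+i\lambda+u$ with $0\le u<w$. Subtract $h+1$ from these times and reduce modulo $T$. Then scale down the amounts on each straight path so that they sum to $x_{i^*}$. The result satisfies (1), so $x_{i^*}\le\xi(T,w)$.

**Lower bound.** Let $w\ge1$, and take functions $y_i$ satisfying (1) with $x=\xi(T,w)$. For each $\theta\in A_i$, choose $u\in\{0,\dots,w-1\}$ with $i\lambda+u\equiv\theta\pmod T$. Send $y_i(\theta)$ on straight path $i$ at time $u$, without waiting.

This data meets the deadline, and (1) gives the bandwidth constraints on the central link. Every other link lies on at most one straight path and receives at most one unit in each residue.

Now fix $i\le k-2$. On entry $i$, the unused bandwidths of the $T$ residues sum to $T-x$. The same is true on exit $i+1$. Match these two supplies of unused bandwidth fractionally.

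Send each matched amount into entry $i$ at the time in $\{0,\dots,T-1\}$ given by its entry residue, and across bypass $i$ without waiting. It then waits at $r_{i+1}$ for at most $T-1$ slots, until its exit residue. The bypass receives at most one unit in each residue, because entry $i$ does. The arrival time is at most
$$2(T-1)+(L-\lambda-2)<L .$$
Different bypass paths share no links. The total delivered is $kx+(k-1)(T-x)=(k-1)T+x$. ∎

### A.3 Proof of Lem. 3

**First**, summing (1) gives $kx\le|\bigcup_iA_i|$. If the arcs are all equal, take $y_i=1/k$ on $A_i$. If they are pairwise disjoint, take $y_i=1$ on $A_i$. In both cases equality holds.

**Second**, work on the circle $\mathbb R/T\mathbb Z$. It is partitioned by the intervals
$$I_n=\left[\frac{nT}{q}+E,\ \frac{(n+1)T}{q}+E\right),\qquad 0\le n<q .$$
Let $n_i=ip\bmod q$. Each value in $\{0,\dots,q-1\}$ occurs for exactly $k/q$ indices $i$. Since $i\lambda$ is within $E$ of $n_iT/q$ and $w\ge T/q+2E$, we have $I_{n_i}\subseteq[i\lambda,i\lambda+w)$ on the circle.

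Let $y_i(\theta)$ be $q/k$ times the length of $I_{n_i}\cap[\theta,\theta+1)$. Then $y_i$ is supported on $A_i$ and has sum $T/k$. Moreover, $\sum_i y_i(\theta)=1$ for every $\theta$. Thus $\xi(T,w)\ge T/k$, and part 1 gives equality.

**Third**, the endpoints of the arcs cut $\mathbb Z_T$ into at most $2k$ runs, on each of which the set of covering arcs is constant. Averaging every $y_i$ within each run preserves (1). So $\xi(T,w)$ is the value of a linear program with $O(k^2)$ variables and constraints. ∎

### A.4 Proof of Lem. 4

Put $T'=T+\Delta$. Since $\lambda=cT'\ge2T'$, Lem. 2 applies at both periods to all windows $w\le T'$.

**At period $T$**, we have $\lambda\equiv c\Delta\pmod T$ and $kc\Delta\le T$. So the arcs are pairwise disjoint for $1\le w\le c\Delta$, and the largest batch is $(k-1)T+w$. The least window that delivers $D$ is $c\Delta$.

**At period $T'$**, the arcs are all equal. For $1\le w\le T'$, the largest batch is $(k-1)T'+w/k$. We have
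$$D-(k-1)T'=(c-k+1)\Delta>0 .$$
Hence the least window that delivers $D$ is $k(c-k+1)\Delta$, which is at most $T$.

The two windows differ by $k(c-k+1)\Delta-c\Delta=(k-1)(c-k)\Delta$. ∎

### A.5 Proof of Thm. 2

The upper bound follows from Thm. 1, because $K\Delta=\min\{T,\Delta M/T\}$.

For the lower bound, take $k=\lfloor K^{1/3}\rfloor\ge3$ and $c=\lfloor K/k\rfloor\ge k^2$. Then $kc\le K$, so $kc\Delta\le T$ and $kcT\le M$. Put $\lambda=c(T+\Delta)$ and $L=M-c\Delta+1$. The requirement $L\ge(k-1)\lambda+5$ holds because
$$(k-1)\lambda+c\Delta+4=(k-1)cT+kc\Delta+4\le(k-1)cT+T+4\le kcT\le M .$$

By Lem. 4, $\mathcal M(T)=M$, and the increase at period $T+\Delta$ is
$$(k-1)(c-k)\Delta\ \ge\ (k-1)\left(\frac Kk-1-k\right)\Delta\ \ge\ \left(1-\frac1k-\frac{k^2}{K}\right)K\Delta .$$
Finally, $1/k\le2K^{-1/3}$ and $k^2/K\le K^{-1/3}$. ∎

### A.6 Proof of Lem. 5

Put $c=\lceil T/k\rceil\ge4$. Then $\lambda\ge4T\ge2T'$.

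Since $\lambda=(T'+a-\delta)c$, for $0\le i<k$ we have
$$i\lambda\ \equiv\ i(a-\delta)c\ =\ \frac{i(a-\delta)T'}{k}+\frac ik\,(a-\delta)(kc-T')\pmod{T'} .$$
Both $kc-T$ and $\delta$ lie in $[0,N)$, so $|kc-T'|<N$. Also $|a-\delta|<N$. The last term therefore has absolute value at most $N^2$.

**First**, suppose that $k$ divides $\delta-a$. Then every arc starts within $N^2$ of $0$ modulo $T'$, so the union of the arcs has at most $w+2N^2$ elements. If $\delta=a$, then $T'$ divides $\lambda$ and the arcs are all equal. Both claims follow from Lem. 3(1).

**Second**, write $(a-\delta)/k=p/q$ in lowest terms, and apply Lem. 3(2) at period $T'$ with $E=N^2$. ∎

### A.7 Proof of Thm. 3

**First**, we build the network. By Bertrand's postulate, there is a prime $k$ with $4m/\epsilon<k\le8m/\epsilon$. The assumption on $T$ gives
$$m<k\le T/50,\qquad m^2k^2\le0.16\,\epsilon T .$$
Put $\nu=m(k^2-k+1)$ and $D=\nu T/k$. For $0\le j<m$, define
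$$\lambda_j=(T+j)\lceil T/k\rceil,\qquad w_j=T+j-\nu j,\qquad L_j=2T^2+\mu_j-w_j+1 .$$
Since $j\le\nu j\le m^2k^2$, we have $T-0.16\,\epsilon T\le w_j\le T$. Also,
$$(k-1)\lambda_j+5\le(T+m)(T+k)+5\le2T^2-T\le L_j .$$
So each $Z(k,\lambda_j,L_j)$ is well defined. Take their parallel composition. It has $5mk\le40m^2/\epsilon$ links and delays $O(T^2)$.

**Second**, fix $j$, and consider period $T'=T+j$ with deadline $2T^2+\mu_j$. Component $i$ has window $w_i+\mu_j-\mu_i$. This window lies between $0.84\,\epsilon T$ and $2T\le\lambda_i$, so Lem. 2 applies. We use Lem. 5 with $N=k$, $a=i$ and $\delta=j$.

For $i\ne j$, we have $q=k$, because $k$ is prime and $0<|i-j|<k$. Moreover,
$$T'/k+2k^2\le\epsilon T/4+1+2k^2\le\epsilon T/4+m^2k^2\le0.41\,\epsilon T .$$
So component $i$ has share $T'/k$. Component $j$ has share $w_j/k$. The largest deliverable batch is therefore
$$m(k-1)T'+\frac{(m-1)T'+w_j}{k}=\frac{\nu T'-(T'-w_j)}{k}=\frac{\nu T'-\nu j}{k}=D .$$

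**Finally**, lower the deadline by one slot. The share of component $j$ falls by $1/k$, and no other share increases. The batch can no longer be delivered. Hence $\mathcal M(T+j)=2T^2+\mu_j$. ∎

### A.8 Proof of Cor. 1

Let $\mu=\lfloor(1-\epsilon)T\rfloor$. Run the algorithm on the network of Thm. 3 in which every $\mu_j$ equals $\mu$. If it makes at most $m-2$ queries, then some period $T+j^*$ is neither queried nor returned.

Now change $\mu_{j^*}$ to $0$. The algorithm receives the same answers and returns the same period. By Lem. 1, its peak AoI and its average AoI exceed those of period $T+j^*$ by at least
$$\mu-(m-1)>(1-\epsilon)T-m\ge(1-2\epsilon)T .$$
This contradicts the guarantee. ∎

### A.9 Proof of Thm. 4

**First**, we prove part 1. Fix an allowed period $T'$, and let $\xi_g$ be the share of component $g$. By Lem. 2 and the left inequality in (2), no window $w\le0$ is feasible. At $w=T'$ every arc is all of $\mathbb Z_{T'}$, so $\xi_g=T'/k_g$. By the right inequality in (2), this window is feasible. Therefore $\mathcal M(T')=L-1+w^*$, where $w^*$ is the least $w\in\{1,\dots,T'\}$ with
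$$\sum_g\big((k_g-1)T'+\xi_g(T',w)\big)\ge D. \tag{3}$$
Binary search and Lem. 3(3) find $w^*$ in polynomial time.

**Second**, we encode satisfiability by congruences. Fix $\rho\ge3$, and take a $\rho$-CNF formula on $n$ variables. We may assume that $n$ is large, that there is at least one clause, and that no clause is empty, repeated or tautological.

Put $b=\lceil2\log_2n\rceil$, and split the variables into $\lceil n/b\rceil$ blocks of size at most $b$. Assign distinct primes in $(2^b,2^{b+1}]$ to the blocks. There are enough such primes by the prime number theorem. Let $m$ be their product, so that
$$m\le2^{(b+1)(n/b+1)}=2^{n+o(n)} .$$

An integer $\delta\in[0,m)$ encodes an assignment as follows. A block with prime $p$ reads its values from the lowest binary digits of $\delta\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $\delta$. Call $\delta$ *good* if its assignment satisfies the formula, and *bad* otherwise.

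For each clause, let $k$ be the product of the primes of the blocks that it meets. Whether the clause is satisfied depends only on $\delta\bmod k$. List a pair $(k,a)$ for every residue $a\in[0,k)$ that falsifies it. Let $(k_g,a_g)$, for $1\le g\le G$, be all the pairs so obtained. Then $\delta$ is good exactly when
$$\delta\not\equiv a_g\pmod{k_g}\quad\text{for every } g .$$
Each $k_g$ divides $m$, and all its prime factors exceed $n^2$. Both $G$ and the $k_g$ are at most $n^{O(\rho)}$.

**Third**, we build the instance. Put
$$T=3n^2Gm^3,\qquad \lambda_g=(T+a_g)\lceil T/k_g\rceil,\qquad L=5+\max_g\,(k_g-1)\lambda_g .$$
Take the parallel composition of the networks $Z(k_g,\lambda_g,L)$. Let
$$\kappa=\sum_g\left(k_g-1+\frac1{k_g}\right)\le Gm,\qquad D=\kappa T .$$
Set $R_u=D/T$ and $R_l=D/(T+m-1)$.

Lem. 5 applies with $N=m$ and gives $\lambda_g\ge2(T+m-1)$. The right inequality in (2) is an equality. The left one holds because
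$$T\sum_g\frac1{k_g}\ \ge\ \frac{TG}{m}\ >\ Gm^2\ \ge\ (m-1)\sum_g(k_g-1).$$
So the instance is regular. For fixed $\rho$, it can be constructed in time polynomial in $n$.

**Fourth**, we compare good and bad periods $T'=T+\delta$.

Suppose that $\delta$ is good. Then every $k_g/\gcd(k_g,\delta-a_g)$ is a divisor of $k_g$ larger than one, and so it exceeds $n^2$. By Lem. 5(2), every share equals $T'/k_g$ once $w\ge T'/n^2+2m^2$. The left side of (3) is then $\kappa T'\ge D$. Hence
$$w^*\le\lceil T'/n^2+2m^2\rceil\le3T/n^2 .$$

Suppose that $\delta$ is bad, and choose $g$ with $\delta\equiv a_g\pmod{k_g}$. By Lem. 5(1) and Lem. 3(1), the left side of (3) is at most
$$\kappa T'-\frac{T'-w-2m^2}{k_g} .$$
For this to be at least $\kappa T$, we need $w\ge T'-2m^2-k_g\kappa\delta$. Hence
$$w^*\ge T-2m^2-Gm^3\ge T-T/n^2 .$$

The period terms in Lem. 1 differ by less than $m\le T/n^2$ over the allowed periods. So the peak AoI of every bad period exceeds that of every good period by at least $(1-5/n^2)T$. The same holds for average AoI. For large $n$, this gap exceeds $(1-\epsilon)T$.

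**Finally**, if the formula is satisfiable, any period within $(1-\epsilon)T$ of the optimum is good. We can therefore decide satisfiability by decoding the returned period and checking the assignment. Taking $\rho=3$ proves part 2.

For part 3, we may assume $\gamma<1$. An algorithm with running time $m^{1-\gamma}|I|^{O(1)}$ would solve $\rho$-SAT in time $2^{(1-\gamma)n+o(n)}$ for every fixed $\rho$. This contradicts SETH. ∎
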